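# The cost of precision in the super-replication of variance swaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given finitely many call prices on a stock confined to a compact interval, the optimal super-replicating and sub-replicating prices of a discretely monitored variance swap can be approximated within $\epsilon$ in time polynomial in $1/\epsilon$ by discretizing the stock price. We ask whether time polynomial in $\ln(1/\epsilon)$ is achievable. When the number of dates is part of the input and calls may mature at every date, we show that calculating either price is PSPACE-complete under Turing reductions, even with nine strikes per maturity. Under the randomized exponential time hypothesis, an algorithm that is polynomial in the rest of the input needs a positive power of $1/\epsilon$. Unconditionally, there are call prices for which every $\epsilon$-optimal model has at least a positive power of $1/\epsilon$ states, with only $O(\ln(1/\epsilon))$ dates. These lower bounds use exponentially close strikes, and also hold for gamma swaps and for swaps on simple returns. For the standard swap, we show that polylogarithmic time suffices when the number of dates is fixed, and we lower the known exponent of $1/\epsilon$ from $1$ to $1/2$ in general.

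Keywords: variance swaps, robust hedging, martingale transport, convex programming, computational complexity.

## 1 Introduction

A continuously monitored variance swap on a continuous stock is replicated by a log contract (Neuberger 1994). Traded swaps are monitored discretely, stocks jump, and few strikes are quoted, so call prices determine only an interval of arbitrage-free swap prices.

The endpoints of this interval are well understood in several limiting cases. (Kahalé 2016, Hobson and Klimmek 2012) give explicit bounds for one maturity that become optimal as the monitoring frequency grows. (Davis, Obłój and Raval 2014) treat finitely many strikes and a continuous stock. When all strikes are quoted at all monitoring dates, the problem separates into one-period problems, which (Henry-Labordère and Touzi 2016) solve with the curtain couplings of (Beiglböck and Juillet 2016).

The general case is handled numerically. (Kahalé 2017) combines a cutting plane algorithm with a backward recursion on concave envelopes. On a finite state-space, its running time is polynomial in the size of the market and in $\ln(1/\epsilon)$, where $\epsilon$ is the precision. When the stock ranges over an interval, the algorithm is run on a grid, and the time grows as $\epsilon^{-1}\ln(1/\epsilon)$. Related duality results and numerical schemes are given in (Miller 2016, Guo and Obłój 2019, Engström, Källblad and Karlsson 2024).

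This paper asks whether the power of $1/\epsilon$ is an artifact of the grid. There are reasons to expect that it is. The program is convex and has one variable per call. The recursion has a single real state variable, the payoff is smooth, and each one-period problem has an explicit solution. All that remains to be found is the worst interpolation of the call prices between the quoted strikes. We show that this interpolation problem is as hard as any problem solvable in polynomial space.

Let the stock start at $1$ and range over $[1/2,2]$, and allow calls to mature at each of the $m$ monitoring dates. For both optimal prices of the standard variance swap, we prove the following.

- Calculating the price, with $\epsilon$ written in binary, is PSPACE-complete under Turing reductions. This holds with at most nine strikes per maturity, and with call prices that satisfy the no-arbitrage inequalities strictly (Theorems 5.1 and 6.1).
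- Under the randomized exponential time hypothesis, there is $c>0$ such that no algorithm runs in time $\epsilon^{-c}$ times a polynomial in the input length (Theorem 5.1).
- Without any complexity assumption, there are markets with $m=O(\ln(1/\epsilon))$ in which every grid of accuracy $\epsilon$ has at least $\epsilon^{-c}$ points, however well it is adapted to the data (Theorem 5.2).
- For fixed $m$, the price can be calculated in time polynomial in $\ln(1/\epsilon)$. For general $m$, the exponent of $1/\epsilon$ can be lowered to $1/2$ (Theorems 6.1 and 6.2).

We know of no earlier hardness result for a fixed payoff on one stock with call prices as the only data. The NP-hardness results of (Bertsimas and Popescu 2002) involve many assets. In (Braverman and Pasricha 2014) and (Altschuler and Boix-Adserà 2021), the hard instance is written into the contract or the cost function. The lower bounds of (Chow and Tsitsiklis 1989) for continuous-state dynamic programming concern costs and transitions that are given by an oracle.

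Several of our ingredients are borrowed. The cubic error of the log-contract hedge appears in (Demeterfi, Derman, Kamal and Zou 1999). Passing from a transport problem to its unconstrained version by zeroth-order optimization follows (Altschuler and Boix-Adserà 2021). Replacing universal quantifiers by averages goes back to (Papadimitriou 1985), and quantified subset sums appear in (Travers 2006). The new ingredient is a two-period block in which the worst-case model splits and then recombines. This block makes the variance swap recursion take shifted averages and local maxima of a small perturbation.

Section 2 sets up the problem, and Section 3 reduces super-hedging costs to prices. Section 4 builds the hard markets. Sections 5 and 6 give the lower and upper bounds, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 The modelling framework

We use the market of (Kahalé 2017, Section 5.2), with zero interest rates and dividends. As in the numerical examples there, up to scaling, $S_0=1$ and $S_1,\dots,S_m$ range over $I=[1/2,2]$. A *gains function* is a sum $\sum_i\xi_i(S_i-S_{i-1})$, where $\xi_i$ depends on $S_0,\dots,S_{i-1}$. A *model* is a finitely supported probability under which $S$ is a martingale. The swap with kernel $H$ pays
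$$\psi=\sum_{i=1}^m H(S_{i-1},S_i).$$
We omit the annualization factor and make the following assumption.

**A1.** $H$ is Lipschitz on $I^2$, vanishes on the diagonal, and is $C^4$ near $(1,1)$. Its partial derivatives of order at most $3$ at $(1,1)$ are rational, and $\chi=H_{xyy}(1,1)\neq0$.

**Example 2.1.** The standard kernel $\ln^2(y/x)$ has $\chi=2$. The simple-return kernel $(y/x-1)^2$ has $\chi=-4$, and the gamma swap kernel $y\ln^2(y/x)$ has $\chi=-2$. A1 excludes the kernel $2(y/x-1-\ln(y/x))$ of (Bondarenko 2014), whose swap is a European claim plus a gains function.

Constants in the $O$ notation depend only on $H$, unless stated otherwise.

### 2.2 The super-hedging cost

The super-hedging cost $c(\Psi)$ of a derivative $\Psi$ is the infimum of the constants that dominate $\Psi$ after a gains function is added to them. For a function $W$ on a compact set $F$, and $x$ in the convex hull of $F$, let
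$$TW(x)=\sup E\big(W(Y)+H(x,Y)\big),\tag{2.1}$$
where $Y$ has finite support in $F$ and mean $x$. This is the concave envelope of $W+H(x,\cdot)$ at $x$, so laws with at most two atoms suffice. The operator $T$ does not increase sup-norm distances.

**Lemma 2.1.** *Assume that $W$ is $\Lambda$-Lipschitz and that $H$ is $\Lambda'$-Lipschitz in each variable. Then $TW$ is $(\Lambda+2\Lambda')$-Lipschitz. For each $x$, there is $\xi$ with $|\xi|\le\Lambda+\Lambda'$ and*
$$W(y)+H(x,y)\le TW(x)+\xi(y-x)\quad\text{for }y\in F.\tag{2.2}$$

*Proof.* If an affine majorant of $W+H(x,\cdot)$ has slope above $\Lambda+\Lambda'$, we can lower the slope to $\Lambda+\Lambda'$ while keeping the value at $\min F$. The result is a smaller majorant. Negative slopes are treated symmetrically. Thus the concave envelope is $(\Lambda+\Lambda')$-Lipschitz, which gives (2.2). Finally, replacing $x$ by $x'$ in $H(x,\cdot)$ moves the envelope by at most $\Lambda'|x-x'|$. □

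Let $\Psi=\psi+\sum_i r_i(S_i)$, where the $r_i$ are Lipschitz. Set $V_m=0$ and $V_{i-1}=T(V_i+r_i)$. Summing (2.2) over the dates gives a hedge, and pasting optimal two-point laws gives a model. Hence
$$c(\Psi)=V_0(S_0)=\sup_P E_P(\Psi),\tag{2.3}$$
where $P$ ranges over the models. This is the recursion of (Kahalé 2017, Section 4), without the grid.

### 2.3 The super-replicating price

Let $\phi$ be a vector of $l$ distinct calls, with strikes in $(1/2,2)$ and price vector $\pi$. The optimal super-replicating price is
$$\pi_{\sup}=\inf_{\beta\in\mathbb R^l}\ \beta^T\pi+c(\psi-\beta^T\phi).\tag{2.4}$$
Let $\Pi$ be the convex set of vectors $E_P(\phi)$. We say that $\pi$ is *acceptable* if it is interior to $\Pi$. This agrees with (Kahalé 2017, Definition 5.1). Indeed, the inequalities in that definition hold weakly on $\Pi$, and so strictly in its interior. The converse follows from Proposition 5.1 of that paper.

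The function $p(\pi)=\sup\{E_P(\psi):E_P(\phi)=\pi\}$ is bounded and concave on $\Pi$. By (2.3),
$$c(\psi-\beta^T\phi)=\sup_{\pi\in\Pi}\ p(\pi)-\beta^T\pi.\tag{2.5}$$
Taking $\beta$ to be a supergradient of $p$ shows that $\pi_{\sup}=p(\pi)$ when $\pi$ is acceptable.

**Definition 2.1.** *The input of the problem $\mathrm{PRICE}(H)$ consists of $m$ in unary, the call maturities, and rational strikes, acceptable rational prices and a rational $\epsilon>0$ in binary. The output is a rational number within $\epsilon$ of $\pi_{\sup}$.*

Up to a sign, sub-replication is the problem $\mathrm{PRICE}(-H)$. Note that $-H$ satisfies A1 whenever $H$ does.

## 3 From prices to super-hedging costs

### 3.1 Optimization with oracles

Consider a convex body $\mathcal C\subset\mathbb R^d$ that contains a known ball of radius $r\le1$ and lies in the ball of radius $r'\geq1$ about the origin. On a given point, a *membership oracle of precision $\epsilon$* makes one of two assertions, and is correct: that the point is within $\epsilon$ of $\mathcal C$, or that the $\epsilon$-ball around the point is not contained in $\mathcal C$. We use the following known results, in which $\epsilon'\in(0,1/2)$ is written in binary.

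**Theorem 3.1.**

1. (Grötschel, Lovász and Schrijver 1988, Corollary 4.3.11). *Given a membership oracle, the maximum over $\mathcal C$ of a rational linear function can be calculated within $\epsilon'$ in oracle-polynomial time.*
2. (Lee, Sidford and Vempala 2018). *For a linear function of norm at most $1$, a randomized algorithm does this with high probability, in time polynomial in $d$ and $\ln(r'/(r\epsilon'))$, using an oracle of precision $(r\epsilon'/(dr'))^{O(1)}$.*
3. (Grötschel, Lovász and Schrijver 1988, Theorem 4.3.13). *If an oracle evaluates a convex function on $\mathbb R^d$ to any requested precision, the minimum of the function over a box can be calculated within $\epsilon'$ in oracle-polynomial time.*

### 3.2 The reduction

The cutting plane method obtains prices from super-hedging costs. Applying Theorem 3.1 to (2.5) gives the converse.

**Proposition 3.1.** *Let $\Psi=\psi+\sum_i r_i(S_i)$, with $m=O(b)$. Assume that each $r_i$ is continuous and piecewise linear with at most nine kinks, and that its kinks and coefficients are rationals of $O(b)$ bits. Let $\epsilon'\ge2^{-O(b)}$. Then $c(\Psi)$ can be calculated within $\epsilon'$ in time polynomial in $b$, using an oracle for $\mathrm{PRICE}(H)$ on inputs with at most nine strikes per maturity. A randomized algorithm does the same using only queries with $\epsilon\ge2^{-O(b)}$.*

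## 4 Construction of the hard markets

### 4.1 Programs

For a bounded function $g$ on $\mathbb R$ and $\mu>0$, let
$$Q_\mu g(t)=\sup_{t'}\ g(t')-\mu(t-t')^2.$$
The operator $Q_\mu$ is monotone and commutes with the addition of constants. It increases neither the sup-norm nor the Lipschitz constant. If $g$ is $\Lambda$-Lipschitz, then
$$g\le Q_\mu g\le g+\frac{\Lambda^2}{4\mu}.\tag{4.1}$$
Thus $Q_\mu$ is close to the identity when $\mu$ is large. When $\mu$ is small, it acts as a maximum over a wide window. We fix the constants
$$R=\frac{76}{65}\cdot\frac{2364}{1115}\approx2.48,\qquad\gamma=\frac{390}{197}\approx1.98,\qquad\Gamma=\frac{R\gamma^2}{6}\approx1.62.$$

**Definition 4.1.** *A program consists of an integer $n\ge1$ and rationals $\mu>0$, $a_1,\dots,a_n$, $\theta$ and $t^*$. It defines the functions $g_n(t)=\theta\max(0,1-|t-t^*|)$ and, for $j=n,\dots,1$,*
$$g_{j-1}(t)=\tfrac12\,Q_{\mu_j'}g_j(t)+\tfrac12\,Q_{\mu_j}g_j(t+a_j),\qquad\mu_j=\mu\Gamma^j,\quad\mu_j'=\tfrac{59}{33}\mu_j.\tag{4.2}$$
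*A rational has size $b$ if its numerator and denominator are at most $2^b$ in absolute value. A program has size $b$ if $n\le b$ and its rationals have size $b$.*

We first show that a variance swap can run any program, and then that programs can decide quantified formulas.

### 4.2 A market with a cubic kernel

In this subsection the kernel is $G(x,y)=(x-y)^3/3$, and the price at date $i$ is restricted to a compact set $F_i\subset\mathbb R$. Fix a program of size $b$, and let $m=2n+1$. We write $O^*$ for a bound that holds up to a factor $2^{O(n)}$. The parameter $\delta>0$ is at most $2^{-Cn}$, for a sufficiently large absolute constant $C$.

Denote by $\ell_{x,y}$ the tangent at $y$ to $-G(x,\cdot)$, so that
$$\ell_{x,y}(y+v)=-(x-y)^3/3+(x-y)^2v.$$

**Lemma 4.1.** *Let $p,q\in[2^{-O(n)},2^{O(n)}]$ and $L=p+q$. Let $u,v,w$ be $O^*(\delta)$, and let $\omega,\omega'$ be $O^*(\delta^2)$. Assume that $W=\ell_{x,x-p}+\omega$ at the point $x-p+v$, and that $W=\ell_{x,x+q}+\omega'$ at the point $x+q+w$. If $Y$ takes these two values and has mean $x+u$, then $E(W(Y)+G(x+u,Y))$ equals*
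$$pqu-(p-q)u^2+\frac qL\big(\omega+pv^2-Luv\big)+\frac pL\big(\omega'-qw^2+Luw\big)+O^*(\delta^3).\tag{4.3}$$

*Proof.* Up to $O^*(\delta^3)$, the function $W+G(x+u,\cdot)$ equals $p^2u+p(u-v)^2+\omega$ at the lower point and $q^2u-q(u-w)^2+\omega'$ at the upper point. The lower point has probability
$$\frac{q+w-u}{L+w-v}=\frac qL+\frac{pw+qv-Lu}{L^2}+O^*(\delta^2).$$
Multiplying out gives (4.3). □

Let $s_j=R^j$, $x_0=0$, $Z=s_n$ and, for $1\le j\le n$,
$$x_j=x_{j-1}-\tfrac{11}{12}s_j,\qquad y_j=x_j+s_j,\qquad z_j=y_j+\tfrac1{10}s_j.$$
Set $\delta_j=10^j\delta$, and define the narrow bands $X_j=x_j+[-\delta_j,\delta_j]$ and $Y_j=y_j+[-2\delta_{j-1},2\delta_{j-1}]$. The initial price lies in $F_0=X_0$, and
$$F_{2j-1}=X_j\cup Y_j\cup\{Z\},\qquad F_{2j}=X_j\cup\{z_j,Z\},\qquad F_m=\{x_n-\tfrac{141}{65}s_n,\ y_n,\ Z\}.$$
Each $F_{i-1}$ lies in the convex hull of $F_i$. This is the only role of $Z$.

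Table 1 shows the intended behavior in periods $2j-1$ and $2j$. Two routes lead from $X_{j-1}$ to $X_j$. They have the same probability, and they multiply the displacement from the center of the band by the same factor $-\gamma$. A small change of slope on $Y_j$ shifts the second route relative to the first. Optimizing the landing points produces the operators $Q$ in (4.2).

**Table 1:** The two-period block, to leading order.

| Route | Probability | Displacement factor |
|---|---|---|
| $X_{j-1}\to X_j\to X_j$ | $\frac1{12}\cdot1$ | $-\frac{390}{197}\cdot1$ |
| $X_{j-1}\to Y_j\to X_j$ | $\frac{11}{12}\cdot\frac1{11}$ | $\frac{120}{197}\cdot(-\frac{13}4)$ |
| $X_{j-1}\to Y_j\to z_j$ | $\frac{11}{12}\cdot\frac{10}{11}$ | $0$ |

To make these moves optimal, we keep $V_i+r_i$ close to the following target functions $\overline W_i$ on $F_i$.

- $\overline W_{2j-1}$ equals $\ell_{x_{j-1},x_j}$ on $X_j$, and $\ell_{x_{j-1},y_j}$ on $Y_j$.
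- $\overline W_{2j}$ equals $\ell_{y_j,x_j}$ on $X_j$, and $-G(y_j,z_j)$ at $z_j$.
- $\overline W_m$ equals $-G(x_n,\cdot)$ at the two lower points of $F_m$.
- $\overline W_i(Z)=-K$ for all $i$, where $K=2^{O(n)}$ is a sufficiently large integer.

For a small $h>0$, set
$$h_j=(-\gamma)^jh,\qquad A_0=\frac{2167}{15340}\cdot\frac{h^2}{\mu},\qquad f_j(v)=6^jA_0\,g_j(v/h_j),\qquad\sigma_j=s_jh_{j-1}a_j,$$
$$d_{j-1}=\tfrac{11}{144}s_j^2+\tfrac{110}{197}\sigma_j\quad(1\le j\le n),\qquad d_n=\tfrac{141}{65}s_n^2.$$
We take $h=2^{-C_1b}\delta$, where the integer $C_1$ is an absolute constant large enough that
$$2^{b+1}|h_j|\le\delta\quad\text{and}\quad\sup|f_j|\le\delta^2/12\qquad(0\le j\le n).\tag{4.4}$$
The static payoffs are defined by $r_m=\overline W_m$, by $r_i(Z)=0$ for $i<m$, and by
$$\begin{aligned}
r_{2j-1}&=\overline W_{2j-1}-\overline W_{2j}&&\text{on }X_j,\\
r_{2j-1}(y_j+w)&=\overline W_{2j-1}(y_j+w)+(\sigma_j-s_j^2/10)\,w&&\text{on }Y_j,\\
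r_{2j}(x_j+v)&=\overline W_{2j}(x_j+v)-d_jv+1_{j=n}f_n(v)&&\text{on }X_j,\\
r_{2j}(z_j)&=\overline W_{2j}(z_j)-T'\overline W_{2j+1}(z_j).
\end{aligned}\tag{4.5}$$
Here $T'$ is $T$ with each band replaced by its two endpoints. Thus all the payoffs are explicit, and they do not involve the unknown functions $g_0,\dots,g_{n-1}$.

**Proposition 4.1.** *Let $V_m=0$ and $V_{i-1}=T(V_i+r_i)$, with kernel $G$ and sets $F_i$. There is a constant $\kappa_0$ such that, for $|u|\le\delta$,*
$$V_0(u)=\kappa_0+d_0u-\tfrac{76}{65}u^2+A_0\,g_0(u/h)+O^*(\delta^3).$$

### 4.3 General kernels

We now shrink this market into a small neighborhood of $S_0=1$. There, the swap is a multiple of the cubic swap, up to a European claim, a gains function and a fourth-order error. Additional call positions enforce the restrictions to the sets $F_i$.

**Proposition 4.2.** *Assume A1. Given a program and a rational $t$, both of size $b$, we can construct in time polynomial in $b$ a derivative $\Psi_t$ of the form in Proposition 3.1, with $m=2n+1$, and a rational $A\in[2^{-O(b)},1]$, such that*
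$$|c(\Psi_t)-\kappa-A\,g_0(t)|\le2^{-b}A.\tag{4.6}$$
*The numbers $A$ and $\kappa$ do not depend on $t$. For fixed $b$, the number $A$ does not depend on $(\theta,t^*)$, and $\Psi_t$ depends on $(\theta,t^*)$ only through an additive term $6^nA\,g_n(J_t(S_{2n}))$. Here $J_t$ is a non-constant affine map that does not depend on $(\theta,t^*)$.*

We do not calculate $\kappa$. It cancels when two values of $t$ are compared.

### 4.4 Quantified formulas

Since $\Gamma>1$, the windows in (4.2) widen geometrically as the recursion proceeds. While they are narrow, the recursion places a copy of $g_n$ at each subset sum of the shifts, which lets us write down the truth table of a formula. Later, wide windows eliminate the existential variables, and shifted averages eliminate the universal ones.

**Proposition 4.3.** *Consider a closed quantified 3-CNF formula with $N$ variables and clauses in total, and with $k$ universal quantifiers. We can construct in polynomial time a program and an integer $t_1$, both of size $O(N+k^2)$, such that $g_0(0)-g_0(t_1)$ is at least $1-2^{-k-4}$ if the formula is true, and at most $1-2^{-k}+2^{-k-5}$ if it is false.*

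## 5 Lower bounds

### 5.1 The running time

By the sparsification lemma of (Impagliazzo, Paturi and Zane 2001), the randomized exponential time hypothesis can be stated as follows. For some $c_0>0$, no bounded-error algorithm decides the satisfiability of 3-CNF formulas with $N$ variables and clauses in total in time $O(2^{c_0N})$.

**Theorem 5.1.** *Assume A1, and restrict the inputs to at most nine strikes per maturity.*

1. *$\mathrm{PRICE}(H)$ is PSPACE-hard under polynomial-time Turing reductions.*
2. *Under the randomized exponential time hypothesis, there is $c>0$ such that no bounded-error algorithm solves $\mathrm{PRICE}(H)$ in time $\epsilon^{-c}$ times a polynomial in the input length.*

*The same statements hold for sub-replication.*

*Proof.* Deciding a closed quantified 3-CNF formula is PSPACE-complete (Stockmeyer and Meyer 1973). Given such a formula, apply Proposition 4.3. Then apply Proposition 4.2 with $t=0$ and with $t=t_1$, for some $b=O(N+k^2)$ with $b\ge k+4$. By Proposition 3.1, an oracle for $\mathrm{PRICE}(H)$ yields $c(\Psi_0)$ and $c(\Psi_{t_1})$ within $2^{-b}A$ in polynomial time. By (4.6), this determines $g_0(0)-g_0(t_1)$ within $4\cdot2^{-b}\le2^{-k-2}$, which decides the formula.

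For satisfiability we have $k=0$, and so $b=O(N)$. The randomized version of Proposition 3.1 makes polynomially many queries of polynomial length, each with $\epsilon\ge2^{-C'N}$ for a constant $C'$. An algorithm as in the second statement would therefore decide satisfiability in time $2^{cC'N}N^{O(1)}$. This is excluded when $c<c_0/C'$.

For sub-replication, replace $H$ by $-H$. □

### 5.2 The number of states

The next result needs no complexity assumption.

**Theorem 5.2.** *Assume A1. There is a constant $C$ with the following property. For each $n\ge1$, there are $\epsilon\in[2^{-Cn},2^{-n}]$ and acceptable call prices, with $m=2n+1$ and at most nine strikes per maturity, such that $S_{2n}$ takes at least $2^n\ge\epsilon^{-1/C}$ values under every model $P$ with*
$$E_P(\phi)=\pi\quad\text{and}\quad E_P(\psi)\ge\pi_{\sup}-\epsilon.$$

*Proof.* Let $a_j=-2^j$, $\mu=2^{3n}$ and $b=3n+5$. Let $\Psi_t$ be the derivative given by Proposition 4.2 when $\theta=0$. For $0\le i<2^n$, let $\Psi_t^i$ be the derivative obtained when $\theta=-1$ and $t^*=-2i$.

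The subset sums of the $a_j$ are $0,-2,\dots,-2(2^n-1)$, each occurring once. By (4.1), the program behind $\Psi^i_t$ satisfies $g_0(0)-g_0(1)\le-2^{-n}+n/(4\mu)$. The program behind $\Psi_t$ has $g_0=0$. Also $c(\Psi_1^i)\le c(\Psi_1)$, because $\Psi_1^i\le\Psi_1$. Four applications of (4.6) give
$$c(\Psi_0^i)\le c(\Psi_0)-4\epsilon,\qquad\text{where }\epsilon=2^{-n-3}A.$$

Write $\Psi_0$ as $\psi-\beta^T\phi$ plus a constant and a gains function. The set $\Pi$ has non-empty interior (see Appendix A). By concavity, we can choose an acceptable $\pi$ that attains the supremum in (2.5) within $\epsilon$. A model $P$ as in the statement then satisfies
$$E_P(\Psi_0)\ge c(\Psi_0)-2\epsilon>c(\Psi_0^i)\ge E_P(\Psi_0^i).$$
Hence $P$ charges the event $\{|J_0(S_{2n})+2i|<1\}$, outside which $\Psi_0^i=\Psi_0$. These $2^n$ events are disjoint. □

### 5.3 Discussion of results

By linear programming duality, a finite super-replicating price on a finite grid is attained by a calibrated model on that grid. Theorem 5.2 therefore applies to every discretization, including grids that vary with the date and are chosen with knowledge of the solution.

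The difficulty comes from the gaps between the strikes. If the laws of $S_1,\dots,S_m$ are given as finite lists of atoms, the price is the value of a linear program of polynomial size.

Our instances have calls at every date and exponentially close strikes, and we have not optimized the constant $c$. They limit the guarantees that a general algorithm can offer. They do not show that market data are hard to process.

## 6 Upper bounds

In this section, $H=\pm\ln^2(y/x)$.

### 6.1 Polynomial space and few dates

**Theorem 6.1.** *$\mathrm{PRICE}(H)$ can be solved in polynomial space. For each fixed $m$, it can be solved in polynomial time.*

*Proof.* (Kahalé 2017, Proposition 5.1) gives an explicit rational $\eta>0$ of polynomial length such that $\pi$ stays in $\Pi$ when any one coordinate is moved by $\pm\eta$. By (2.5), the objective in (2.4) is at least $\eta\|\beta\|_\infty-\sup|\psi|$. It is at most $\sup|\psi|$ at $\beta=0$. We may therefore restrict $\beta$ to an explicit box. By Theorem 3.1(3), it suffices to evaluate $c(\psi-\beta^T\phi)$ to any precision $\epsilon'$ within the stated resources.

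By Lemma 2.1, the functions $V_i$ have Lipschitz constant $O(m+\|\beta\|_1)$. Restrict (2.1) to a dyadic grid. Splitting each atom between its two neighbors on the grid shows that the error per date is at most $O(m+\|\beta\|_1)$ times the mesh. A mesh of polynomial bit length therefore suffices. The grid recursion has depth $m$, and each level maximizes over pairs of grid points. Evaluating it depth first, with values rounded to polynomially many bits, takes polynomial space.

Now fix $m$. The supremum in (2.3) can be taken over binary trees, which are described by $O(2^m)$ prices and probabilities. Replace $\ln$ on $I$ by a rational polynomial of degree $O(\ln(m/\epsilon'))$. Enumerate the $(l+1)^{O(2^m)}$ assignments of the nodes to intervals between strikes. Each assignment gives a polynomial optimization problem in a fixed number of variables. With a fixed number of variables, the feasibility of a system of polynomial inequalities is decidable in time polynomial in its length and degree (Renegar 1992). Bisection on the value concludes the proof. □

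### 6.2 A faster recursion on a grid

On a grid of $n$ points, each step of the recursion in (Kahalé 2017) calculates $n$ convex hulls, in $O(n^2)$ time. These hulls are nested, for the same reason that the optimal couplings of (Beiglböck and Juillet 2016) are monotone. They can thus be maintained in a single sweep, in the manner of (Basch, Guibas and Hershberger 1999). Here, as in (Kahalé 2017), we count arithmetic operations.

**Theorem 6.2.** *For a function $W$ on a set $F\subset I$ of $n$ points, the values $TW(x)$ and optimal two-point laws can be calculated for all $x\in F$ in $O(n\ln n)$ operations. Consequently, both optimal prices can be calculated in $O(\epsilon^{-1/2}\ln^2(1/\epsilon))$ operations, where the hidden factor is polynomial in the length of the market data.*

*Proof.* Let $H=\ln^2(y/x)$. The pair that is optimal at $x$ is read from the upper hull of the points
$$\big(y,\ W(y)+\ln^2y-2t\ln y\big),\qquad y\in F,$$
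at $t=\ln x$. For any three of these points, the height of the middle one above the chord of the other two is affine in $t$. It is strictly decreasing in $t$, because $\ln$ is strictly concave. Hence, as $t$ increases, points leave the hull and never return.

Calculate the hull at $t=\ln\min F$, and store its vertices in a balanced search tree. Store in a priority queue the time at which each interior vertex meets the chord of its two neighbors. Sweep $x$ upwards, deleting expired vertices in order and updating the times of their neighbors. There are at most $n$ deletions and $n$ queries, each costing $O(\ln n)$. For $-H$, sweep downwards.

By (Kahalé 2017, Theorem 5.3), a grid of $O(l+\sqrt{m/\epsilon})$ points and a number of cutting plane iterations logarithmic in $1/\epsilon$ suffice. The hull calculation is the only part of an iteration that is not linear in $n$. The second statement follows. □

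## 7 Conclusion

With finitely many calls at every monitoring date, the optimal bounds on a standard variance swap are PSPACE-complete to calculate, although the payoff is fixed and the recursion is one-dimensional. Under the randomized exponential time hypothesis, no algorithm that is polynomial in the market data avoids a positive power of $1/\epsilon$. In arithmetic operations, the power $1/2$ is achievable up to logarithms. We do not know the optimal exponent. We also leave open whether time polynomial in $m$ and $\ln(1/\epsilon)$ is achievable when the calls have a bounded number of maturities, since our block needs new calls in each period.

## A Proof of Proposition 3.1

Let $\phi$ consist of the calls struck at the kinks of the $r_i$. Then $\Psi$ equals $\psi-\beta^T\phi$ plus a known constant and a gains function, with $\|\beta\|\le2^{O(b)}$. It suffices to calculate (2.5).

We first describe $\Pi$. Let $\mathcal K$ consist of all the strikes together with $1/2$, $1$ and $2$. It has $s=O(b)$ elements, and its minimal spacing $\Delta$ is at least $2^{-O(b)}$. Let $C_0(x)=\max(0,1-x)$. Consider functions $C_1,\dots,C_m$ that are affine between consecutive points of $\mathcal K$ and agree with $C_0$ at $1/2$ and $2$.

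Their values on $\mathcal K$ are the call prices of a model if and only if each $C_i$ is convex and $C_0\le C_1\le\dots\le C_m$. Indeed, these conditions are necessary, and they make the $C_i$ the call functions of laws on $\mathcal K$ that increase in convex order. Such laws are the marginals of a martingale (Strassen 1965); see also (Davis and Hobson 2007). Thus $\Pi$ is a coordinate projection of an explicit polytope, and membership in $\Pi$ can be tested by linear programming.

Let $\nu$ put mass $1/(10s)$ on each point of $\mathcal K$, and the remaining mass on $\{1/2,2\}$ so that its mean is $1$. Give $S_i$ the law $\nu$ with probability $i/m$, and the value $1$ otherwise. At each interior point of $\mathcal K$, the slope of $C_i$ jumps by at least $1/(10ms)$, and $C_i-C_{i-1}\ge\Delta/(10ms)$. Hence $\Pi$ contains the ball of radius $\Delta/(40ms)$ around the corresponding price vector $\pi^\circ$.

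Let $B=O(m)$ be an integer with $B\ge\sup|\psi|+2$, and let $\mathcal C$ be the closure of
$$\{(\pi,y):\pi\text{ acceptable},\ -B\le y\le p(\pi)\}.$$
This convex body contains the ball of radius $\Delta/(40ms)$ around $(\pi^\circ,1-B)$, and lies in a ball of radius $O(b)$ about the origin. By concavity, (2.5) is the maximum of $y-\beta^T\pi$ over $\mathcal C$.

A membership oracle of precision $\epsilon$ proceeds as follows on input $(\pi,y)$.

1. If $y<-B$, or if moving some coordinate of $\pi$ by $\pm\epsilon$ gives a point outside $\Pi$, it asserts that the $\epsilon$-ball is not contained in $\mathcal C$.
2. Otherwise $\pi$ is acceptable, and one query to $\mathrm{PRICE}(H)$ gives $\tilde p$ within $\epsilon/2$ of $p(\pi)$. If $y\le\tilde p$, the point is within $\epsilon$ of $\mathcal C$. If $y>\tilde p$, then $(\pi,y+\epsilon)\notin\mathcal C$, because $p$ is continuous at $\pi$.

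The proposition follows from parts 1 and 2 of Theorem 3.1. □

## B Proof of Proposition 4.1

**One step.** Let $W$ be a continuous function on $F_i$ such that $\omega=W-\overline W_i=O^*(\delta^2)$. We write $s=s_j$.

Suppose that the starting point lies in $Y_j$ and $i=2j$, or in $X_{j-1}$ and $i=2j-1$, or in $X_n$ and $i=m$. In each case $F_i$ has one component below the starting point and two above it, one of which is $\{Z\}$. A two-point law that uses $Z$ gives it probability at least $2^{-O(n)}$. For a large enough $K=2^{O(n)}$, its value in (2.1) is below $-1$ whenever $|\omega|\le1$. The other laws have value $O^*(\delta)$ by Lemma 4.1. Hence $Z$ is not used, and Lemma 4.1 gives the following formulas, each up to $O^*(\delta^3)$.

For $i=2j$,
$$TW(y_j+w)=\frac{s^2}{10}w-\frac9{10}sw^2+\frac1{11}\max_{|v|\le\delta_j}\Big(\omega(x_j+v)+sv^2-\frac{11}{10}swv\Big)+\frac{10}{11}\omega(z_j).\tag{B.1}$$
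For $i=2j-1$,
$$\begin{aligned}TW(x_{j-1}+u)=\frac{11}{144}s^2u-\frac56su^2&+\frac1{12}\max_{|v|\le\delta_j}\Big(\omega(x_j+v)+\frac{11}{12}sv^2-suv\Big)\\&+\frac{11}{12}\max_{|w|\le2\delta_{j-1}}\Big(\omega(y_j+w)-\frac1{12}sw^2+suw\Big).\end{aligned}\tag{B.2}$$
For $i=m$,
$$T\overline W_m(x_n+u)=d_nu-\tfrac{76}{65}s_nu^2.\tag{B.3}$$

It remains to treat a starting point in $X_j$ when $i=2j$. Let $\zeta$ be a convex function on $[-\delta_j,\delta_j]$, with values $O^*(\delta^2)$ and slopes $O^*(\delta)$. We claim that
$$\max_{|v|\le\delta_j}\big(\zeta(v)+(TW-\overline W_{2j})(x_j+v)\big)=\max_{|v|\le\delta_j}\big(\zeta(v)+\omega(x_j+v)\big)+O^*(\delta^3).\tag{B.4}$$
The price may stay where it is, so $TW\ge W$ on $X_j$. This gives one inequality.

For the other, extend $\zeta$ to a convex function on $\mathbb R$ with slopes $O^*(\delta)$. By Jensen's inequality, the left side of (B.4) is at most the maximum, over $x\in X_j$ and $y\in F_{2j}$, of
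$$\zeta(y-x_j)+W(y)+G(x,y)-\ell_{y_j,x_j}(y).$$
For $y\in X_j$, this expression is $\zeta(y-x_j)+\omega(y)+O^*(\delta^3)$. For $y=z_j$, it is $-(11/10)^2s^3+O^*(\delta)$. For $y=Z$, it is below $-1$ if $K$ is large enough. Hence the maximum is attained with $y\in X_j$, which proves (B.4).

**The targets are met.** Apply (B.1)–(B.4) with $\omega=0$ and $\zeta=0$. On each band, $\overline W_{2j+1}+G(z_j,\cdot)$ is within $O^*(\delta^2)$ of an affine function. Thus $T'\overline W_{2j+1}(z_j)=T\overline W_{2j+1}(z_j)+O^*(\delta^2)$. Also $T\overline W_{i+1}(Z)=-K$. By (4.4) and (4.5), it follows that
$$T\overline W_{i+1}+r_i=\overline W_i+O^*(\delta^2)\quad\text{on }F_i,\qquad1\le i<m.$$
Since $T$ does not increase distances, these errors add over the dates. Hence
$$\omega_i:=V_i+r_i-\overline W_i=O^*(\delta^2)$$
for all $i\geq 1$, and (B.1), (B.2) and (B.4) apply to $W=V_i+r_i$.

**The second-order terms.** Set $\omega_0(u)=V_0(u)-d_0u$. We write $\simeq$ for equality up to an additive constant and an error $O^*(\delta^3)$. We show by backward induction that, for $|v|\le\delta_j$,
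$$\omega_{2j}(x_j+v)\simeq-\tfrac{76}{65}s_jv^2+f_j(v).\tag{B.5}$$
The case $j=0$ is the proposition. The case $j=n$ follows from (B.3) and (4.5).

Assume (B.5) for some $j\ge1$. We first ignore the constraints on $v$ and $w$ in (B.1) and (B.2). Since $76/65-1=11/65$, completing the square in (B.1) gives
$$\omega_{2j-1}(y_j+w)\simeq\sigma_jw-\tfrac{59}{80}sw^2+\tfrac1{11}\,Q_{11s/65}f_j\big(-\tfrac{13}4w\big).\tag{B.6}$$
Here we used $\frac9{10}-\frac{13}{80}=\frac{59}{80}$.

On $X_j$ we have $\omega_{2j-1}=V_{2j-1}-\overline W_{2j}$. By (B.4), we may replace it by $\omega_{2j}$ in the first maximum of (B.2). Since $\frac{76}{65}-\frac{11}{12}=\frac{197}{780}$, this maximum contributes
$$\tfrac{65}{788}su^2+\tfrac1{12}\,Q_{197s/780}f_j(-\gamma u).\tag{B.7}$$

Next, substitute (B.6) in the second maximum of (B.2). We have $\frac{59}{80}+\frac1{12}=\frac{197}{240}$. With $w_0=\frac{120}{197}(u+\sigma_j/s)$, this maximum contributes
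$$\tfrac{55}{197}s\big(u+\tfrac{\sigma_j}{s}\big)^2+\tfrac1{12}\sup_{v,w}\Big(f_j(v)-\tfrac{11}{65}s\big(v+\tfrac{13}4w\big)^2-11\cdot\tfrac{197}{240}s(w-w_0)^2\Big).$$
To maximize over $w$, note that
$$\frac{65}{11}+\Big(\frac{13}4\Big)^2\frac{240}{11\cdot197}=\frac{15340}{2167}\qquad\text{and}\qquad\frac{13}4\cdot\frac{120}{197}=\gamma.$$
The contribution is therefore
$$\tfrac{55}{197}s\big(u+\tfrac{\sigma_j}{s}\big)^2+\tfrac1{12}\,Q_{2167s/15340}f_j\big(-\gamma(u+\tfrac{\sigma_j}{s})\big).\tag{B.8}$$

We now insert (B.7) and (B.8) in (B.2). The coefficient of $u$ is $d_{j-1}$. The coefficient of $-u^2$ is
$$\Big(\frac56-\frac{65}{788}-\frac{55}{197}\Big)s_j=\frac{1115}{2364}s_j=\frac{76}{65}s_{j-1}.$$
Let $u=h_{j-1}t$. Then $-\gamma u=h_jt$ and $-\gamma(u+\sigma_j/s)=h_j(t+a_j)$. By the definitions of $A_0$ and $\Gamma$,
$$\frac{2167}{15340}\cdot\frac{s_jh_j^2}{6^jA_0}=\mu_j,\qquad\frac{197}{780}\cdot\frac{s_jh_j^2}{6^jA_0}=\mu_j'.$$
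Hence the two terms containing $Q$ sum to
$$\tfrac1{12}6^jA_0\big(Q_{\mu'_j}g_j(t)+Q_{\mu_j}g_j(t+a_j)\big)=f_{j-1}(u).$$
This gives (B.5) for $j-1$. The error in (B.5) for $j$ enters with total weight $1/6$, so the errors remain $O^*(\delta^3)$ throughout the induction.

Finally, we check the constraints that were ignored. In each of the three maximizations, the objective is a concave quadratic with leading coefficient below $-1/6$, plus a function bounded by $\delta^2/12$ in absolute value. The maximizer is therefore within $\delta$ of the vertex of the quadratic.

- In (B.1), the vertex is $-13w/4$, of modulus at most $6.5\,\delta_{j-1}$.
- In the first maximum of (B.2), the vertex is $-\gamma u$, of modulus at most $2\delta_{j-1}$.
- In the second maximum of (B.2), the vertex is $w_0$. Its modulus is at most $\delta_{j-1}$, since $|\sigma_j/s|\le\delta/2$ by (4.4).

As $\delta\le\delta_{j-1}$ and $\delta_j=10\delta_{j-1}$, all three maximizers are feasible. □

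## C Proof of Proposition 4.2

We have $A_0\ge2^{-O(b)}\delta^2$. We can thus choose $\delta=2^{-C_2b}$, for a large absolute integer constant $C_2$, so that the error in Proposition 4.1 is at most $2^{-b-1}A_0$. Let $u=ht$, which lies in $F_0$ by (4.4).

The third-order Taylor polynomial of $H$ at $(1,1)$ vanishes on the diagonal. With $d=y-x$, it has the form
$$\Xi_0(x)d+(\alpha+\alpha'(x-1))d^2+\alpha''d^3.$$
Let $\Phi(y)=\alpha(y-1)^2+\alpha'(y-1)^3/3$. Subtracting $\Phi(y)-\Phi(x)$ removes the term in $d^2$. The remaining multiple of $d^3$ is identified by applying $\partial_x\partial_y^2$. Hence, for a polynomial $\Xi$,
$$H(x,y)=\Phi(y)-\Phi(x)+\Xi(x)(y-x)+\tfrac\chi2G(x,y)+O(|x-1|^4+|y-1|^4).\tag{C.1}$$

Let $\rho=\pm2^{-C_3b}$ have the sign of $\chi$, and set $\lambda=\chi\rho^3/2>0$ and $A=\lambda A_0$. Map the market of Subsection 4.2 into $I$ by $x\mapsto1+\rho(x-u)$, and let $F_i'$ be the image of $F_i$. All the $F_i$ lie within $O(R^n)$ of the origin. For a large integer constant $C_3$, the errors in (C.1) along any path through the sets $F_i'$ therefore sum to at most
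$$O(m\rho^4R^{4n})\le2^{-b-1}A.$$

On $F_i'$, let $r_i'$ be the image of $\lambda r_i$, minus $\Phi$ if $i=m$. Extend $r'_i$ to $I$, affinely across the gaps of $F_i'$ and by constants outside its convex hull. As $F_m'$ is finite, every $r_i'$ is piecewise linear. Let $\Psi'=\psi+\sum_ir_i'(S_i)$. The image $P$ of an optimal model of the cubic market started at $u$ satisfies
$$E_P(\Psi')\ge\lambda V_0(u)-2^{-b-1}A.\tag{C.2}$$
Conversely, by Lemma 2.1 and (C.1), every path $S'$ with $S_0'=1$ and $S_i'\in F_i'$ satisfies
$$\Psi'(S')\le\lambda V_0(u)+2^{-b-1}A+\sum_i\xi_i(S_{i-1}')(S_i'-S_{i-1}'),\tag{C.3}$$
for some functions $\xi_i$ bounded by $2^{O(b)}$.

Given an arbitrary path $S$ in $I$, let $S_i'$ be the smallest point of $F_i'$ nearest to $S_i$. Replacing $S'$ by $S$ in the payoff and in the increments of (C.3) causes an error of at most $\Lambda\sum_i|S_i-S_i'|$. Here $\Lambda=2^{O(b)}$ is an integer that can be chosen to depend only on $b$ and $H$. Define
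$$\Psi_t=\Psi'-\Lambda\sum_{i=1}^m\operatorname{dist}(S_i,F_i')-\lambda\big(d_0u-\tfrac{76}{65}u^2\big).$$
Since $S'_{i-1}$ is a function of $S_{i-1}$, (C.3) yields a super-hedge of $\Psi_t$ on all of $I^m$. The distances vanish under the model in (C.2). Hence
$$\Big|c(\Psi_t)-\lambda\big(V_0(u)-d_0u+\tfrac{76}{65}u^2\big)\Big|\le2^{-b-1}A.$$
Proposition 4.1 now gives (4.6), with $\kappa=\lambda\kappa_0$.

The kinks at date $i$ lie at the endpoints of the three components of $F_i'$, at the midpoints of the two gaps, and, when $i=2n$, at the three kinks of $f_n$. There are at most nine of them. All kinks and coefficients are rationals of $O(b)$ bits.

By (4.4), the support of $f_n$ lies in $[-\delta,\delta]$, so $f_n$ does not affect the extension of $r_{2n}'$. The last assertion of the proposition thus holds with $J_t(y)=(u+(y-1)/\rho-x_n)/h_n$. □

## D Proof of Proposition 4.3

**A quantified equation.** For each clause, add two innermost existential variables. Require that their sum, plus the number of true literals in the clause, equal $3$. Combine these equations, using successive powers of $10$ as weights, into a single equation
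$$\sum_{i=1}^N\alpha_ie_i=\tau.$$
The variables $e_1,\dots,e_N\in\{0,1\}$ are listed from the outermost to the innermost. From now on, $N$ denotes their number, which is within a constant factor of the original $N$. The integers $\alpha_i$ and $\tau$ have $O(N)$ bits. The quantified equation is true if and only if the formula is.

**The program.** Let $U$ consist of $0$ and the indices of the universal variables. Set $D_{N+1}=1$ and, for $i=N,\dots,0$,
$$D_i=4^{k+5}D_{i+1}\ \text{ if }i\in U,\qquad D_i=4D_{i+1}\ \text{ otherwise}.$$
Let $w_j=\mu_j^{-1/2}$, and choose $\mu$ so that $w_1=D_0/32$. Since $w_j/w_{j+1}=\sqrt\Gamma\in(1.2,2)$, we have $\sum_{j'\ge j}w_{j'}\le6w_j$.

For $i\in U$, let $j(i)$ be the first $j$ with $w_j\le D_i/32$. Then $w_{j(i)}>D_i/64$, $j(0)=1$, and $j(i)$ is strictly increasing in $i$. Let $n_0$ be the first $j$ with $w_j\le2^{-3N-2}$. It exceeds every $j(i)$. Define the program by
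$$n=n_0+N,\qquad\theta=2^N,\qquad t^*=-\tau D_0,$$
$$a_{n_0+i}=-(D_i+\alpha_iD_0)\quad(1\le i\le N),\qquad a_{j(i)}=D_i\quad(i\in U,\ i\ge1),$$
and $a_j=0$ for all other $j$. Let $t_1=D_0/2$. Since $\ln D_0=O(N+k^2)$, the program and $t_1$ have size $O(N+k^2)$.

**Points and values.** A *point of level $i$* is a number
$$e_1D_1+\dots+e_iD_i+zD_0,\qquad e_1,\dots,e_i\in\{0,1\},\quad z\in\mathbb Z.$$
The $D_i$ are distinct powers of $4$. Hence this representation is unique, and points of level $i$ are multiples of $D_i$. A point $x$ of level $i-1$ has two *children*, $x$ and $x+D_i$, at level $i$.

A point of level $N$ has value $1$ if $z=\sum_i\alpha_ie_i-\tau$, and value $0$ otherwise. A point of level $i-1$ has the larger of the values of its children if $e_i$ is existential, and their mean if $e_i$ is universal. The origin, at level $0$, then has value $1$ if the formula is true. Otherwise its value is at most $1-2^{-k}$.

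Let $\eta=2^{-k-5}$. We say that $g$ *represents level $i$ with radius $\varrho$ and loss $\eta'$* if
$$g(x)\ge\operatorname{val}(x)-\eta'\qquad\text{and}\qquad0\le g(t)\le\eta+\max_{|x-t|\le\varrho}\operatorname{val}(x).\tag{D.1}$$
Here $t$ ranges over $\mathbb R$, $x$ ranges over the points of level $i$, and an empty maximum is $0$.

Suppose that the operators $Q$ were omitted from the first $N$ steps of (4.2). The result would be the sum of $\max(0,1-|t-x|)$ over the points $x$ of level $N$ that have value $1$. By (4.1), restoring these operators adds between $0$ and $N\,4^Nw_{n_0}^2/4\le\eta$. Thus $g_{n_0}$ represents level $N$ with radius $1$ and loss $0$.

**Eliminating the variables.** Let $g$ represent level $i$ with radius $\varrho$ and loss $\eta'$. Let $Q$ be $Q_{\mu_j}$ or $Q_{\mu_j'}$. We use three facts.

(a) *$Qg$ represents level $i$ with radius $\varrho+w_j$ and loss $\eta'$.* Indeed $Qg\ge g$, values are at most $1$, and a move longer than $w_j$ costs more than $1$.

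(b) *Assume that $j=j(i')$, where $i'\in U$ and $i'\le i$, and that $e_{i'+1},\dots,e_i$ are existential. Then $Qg$ represents level $i'$ with radius $\varrho+w_j+D_{i'+1}+\dots+D_i$ and loss $\eta'+2^{-4k-5}$.* The value of a point of level $i'$ is the largest value of its descendants at level $i$. These lie within $D_{i'+1}+\dots+D_i\le2D_{i'+1}$ of it. The upper bound in (D.1) therefore follows from (a). For the lower bound, moving to the best descendant costs at most
$$2w_j^{-2}(2D_{i'+1})^2\le2^{15}(D_{i'+1}/D_{i'})^2=2^{-4k-5}.$$

(c) *Assume that $e_i$ is universal, and that $g$ and $\tilde g$ both represent level $i$ with radius $\varrho<D_i/2$ and loss $\eta'$. Then $t\mapsto\frac12g(t)+\frac12\tilde g(t+D_i)$ represents level $i-1$ with radius $\varrho+D_i$ and loss $\eta'$.* The lower bound is immediate. For the upper bound, each of $t$ and $t+D_i$ is within $\varrho$ of at most one point of level $i$. If both such points exist, they differ by exactly $D_i$, so they are the two children of one point. If only one exists, half of its value is at most the value of its parent. In both cases the parent is within $\varrho+D_i$ of $t$. If neither exists, the function is at most $\eta$ at $t$.

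We now run (4.2) from $j=n_0$ down to $j=1$. At a step $j=j(i)$ with $i\in U$ and $i\ge1$, apply (b) to reach level $i$, and then apply (c). At the step $j=1$, apply (b) to reach level $0$. At every other step, apply (a). The steps that do not use (c) have $a_j=0$, and (D.1) is preserved by taking means.

When level $i\in U$ is reached at step $j(i)$, the radius is at most
$$\sum_{i'=i+1}^{N+1}D_{i'}+6w_{j(i)}\le\tfrac43D_{i+1}+\tfrac3{16}D_i<\tfrac12D_i.$$
So (c) is applicable each time. The total loss is at most $(k+1)2^{-4k-5}\le\eta$.

Hence $g_0$ represents level $0$ with radius less than $D_0/2$ and loss $\eta$. It follows that $|g_0(0)-\operatorname{val}(0)|\le\eta$ and $0\le g_0(t_1)\le\eta$. Therefore
$$\operatorname{val}(0)-2\eta\le g_0(0)-g_0(t_1)\le\operatorname{val}(0)+\eta,$$
which proves the proposition. □
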